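# SUSTAINED ADVANTAGES OF MUON FROM MEAN-INDUCED CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large input mean creates one very stiff direction in the training loss. Recent work showed that Muon then beats gradient descent (GD) on a quadratic network, but by a small margin, for finitely many steps, and from a special initial direction. We prove an advantage that is polynomial in the mean, lasts for all time, and extends to deep networks. Let $\mu$ be the size of the mean relative to the fluctuations. For smooth scalar-output networks on an arbitrary sample, we show that Muon, with or without momentum, obeys a descent inequality for a potential that discounts the stiff direction by $\mu^{-2}$. On the quadratic network, Muon therefore converges linearly on the time scale $\mu^2$ throughout a basin that does not shrink with $\mu$, whereas GD and SignGD require $\mu^4$. The exponent 2 is sharp. For deep networks on samples whose interpolation requires degree $p$, the scales are $\mu^{2p-2}$ and $\mu^{2p}$.

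## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

Muon replaces the momentum of each weight matrix by its polar factor [13]. A natural place to look for its advantage is the mean of the inputs. Uncentered inputs have long been known to produce an outlier in the curvature [15], and the mean can account for almost all of the leading second-moment eigenvalue of language-model activations [21].

The paper [3] asks when this geometry gives Muon a sustained advantage. It studies $f_W(x)=\|W^\top x\|_2^2$ on Gaussian inputs with a mean of size $\mu$, and proves that Muon with exact line search has smaller successive loss ratios than GD. The result requires a mean close to an active feature and an initial error close to one balanced direction. It holds for a number of steps logarithmic in the sample size. Moreover, the Muon loss ratio in [3, (3.3)] is $1-O(\mu^{-4})$, so the dependence on the mean is no better than that of GD.

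We show that a much larger effect appears once line search is replaced by a step-size schedule. Muon may then oscillate across the stiff direction, so the loss is the wrong quantity to track. Backpropagation makes the stiff direction nearly rank one in every layer, and the nuclear norm has a kink at rank-one matrices. As a result, the oscillation occupies one singular direction per layer while the others continue to make progress.

**Main results.** Theorem 4.1 is a descent inequality for general smooth networks with all layers trained. Its step-size error is $\mu^2$ times smaller than in the usual inequality. Theorems 4.2 and 4.4 give the following worst-case iteration counts for fitting the slowest component of the data, under the step-size rules stated there.

| Network | Muon | GD | SignGD |
|---|---|---|---|
| Quadratic network of [3] | $O(\mu^2\log\mu)$, $\Omega(\mu^2)$ | $\Omega(\mu^4)$ | $\Omega(\mu^4)$ |
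| Deep network, degree $p\ge2$ | $O(\mu^{2p-2}\log\mu)$ | $\Omega(\mu^{2p})$ | $\Omega(\mu^{2p})$ |

The bounds for Muon and GD are linear rates with no time horizon. For the quadratic network with $W\in\mathbb R^{d\times r}$, they need only $dr$ samples and no alignment of the mean. The Muon rate holds for every direction of the initial error.

### 1.2 Related Work

Muon without momentum is steepest descent in the spectral norm [5]. General convergence guarantees [14, 18] use the smoothness constant in that norm, which includes the stiff direction. They correspond to the case $w=1$ of our Theorem 4.1. Tao et al. [20] separate Muon from SGD in worst-case stochastic complexity. Davis and Drusvyatskiy [8] connect the mean of the activations to a one-step advantage of spectral updates. Gonon et al. [11] and Shulgin et al. [19] show that a one-step advantage need not give a faster trajectory.

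The closest trajectory-level results reduce the dynamics to scalar recursions. Ma et al. [16] obtain condition-number-free rates for matrix factorization and linear transformers by decoupling singular modes. Braun et al. [6] and Shen et al. [17] analyze spiked population losses on three-dimensional invariant manifolds. Zhang et al. [23] compute the gain from oscillation in a two-sample valley. The analysis in [3] perturbs an invariant two-cycle, which limits its horizon. Our upper bound uses no invariant subspace, commutation relation, or population limit. To our knowledge, it gives the first all-time polynomial separation from GD caused by the input mean in a finite-sample nonlinear network.

Several ingredients are borrowed. The grading of curvature by polynomial degree is the flat limit of kernel matrices [9, 4]. Our GD lower bound uses the Łojasiewicz length estimate [1] and a nonlinear version of Akaike's monotonicity argument [2]. The oscillating trajectory for SignGD follows the idea of the lower bound in [16]. We align factors as in [22], use standard facts about polar factors [12], and use the output scaling of [7] in Remark 4.3. Progress along a valley during transverse oscillation goes back to ravine methods [10].

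**Organization and notation.** Section 2 sets up the problem, Section 3 explains the mechanism, and Section 4 states the theorems. Appendix A contains the proofs.

We identify the weights of all layers with one block-diagonal matrix $W$. Unmarked norms are spectral or Euclidean, and $\|\cdot\|_*$ is the nuclear norm. The polar factor is taken from the reduced singular value decomposition, and $\widehat{\mathbb E}$ denotes a sample average. Constants $c,C$ and those in $O(\cdot)$ may depend on the network, the reference point, the fluctuations $\xi_t$, and the momentum parameter. They never depend on $\mu$, the iteration number, or the weight $w$ introduced below.

## 2 MODEL AND MEAN-INDUCED CURVATURE

### 2.1 Data and Response Model

Fix a unit vector $u\in\mathbb R^d$ and vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$. The inputs are
$$x_t=u+\varepsilon\xi_t,\qquad \varepsilon=1/\mu,$$
with sample mean $\bar x$. These are the inputs $\mu u+\xi_t$ normalized to unit scale. For the quadratic network, the normalization only multiplies the loss by $\mu^{-4}$.

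**Assumption 2.1.** *There are a compact parameter set $\mathcal K$ and a constant $Y$, both independent of $\mu$, such that:*

1. *The scalar output $f_W(x)$ is smooth near $\mathcal K\times\{u\}$, and $\nabla_Wf_W(x)$ has constant nonzero rank there.*
2. *The labels satisfy $|\widehat{\mathbb E}y|\le Y$ and $\widehat{\mathbb E}(y-\widehat{\mathbb E}y)^2\le Y^2\varepsilon^2$.*

Without weight sharing, each block of $\nabla_Wf_W(x)$ is the outer product of a forward and a backward vector. The rank condition then holds whenever no block vanishes. The label condition holds for $y_t=g(x_t)$ with $g$ Lipschitz.

We derive rates in two models. Each has a reference point $W^\circ$, an order $p$, and labels $y_t=g(x_t)$.

**Quadratic model.** Let $f_W(x)=\|W^\top x\|^2$ with $W\in\mathbb R^{d\times r}$ and $d\ge r\ge2$. The target is $g=f_{W^\circ}$, where $W^\circ$ has rank $r$ and $u^\top W^\circ\neq0$. Set $p=2$. Let $\mathcal V$ be the space spanned by the affine functions of $\xi$ and the products $(a^\top\xi)(b^\top\xi)$ with $a\in u^\perp$ and $b\in u^\perp\cap\operatorname{range}W^\circ$. We require that no nonzero element of $\mathcal V$ vanish at every $\xi_t$.

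**Deep model.** Let
$$f_W(x)=W_L^\top\phi\bigl(W_{L-1}^\top\cdots\phi(W_1^\top x)\bigr),\qquad L\ge2,$$
where $\phi$ is real analytic on $\mathbb R$ and not a polynomial. Examples are tanh, GELU, and SiLU. Put $N_j=\binom{d+j}{j}$. Suppose $N_{p-1}<N<N_p$ for some $p\ge2$, and let the first hidden layer have at least $N_{p-1}$ units. Write $\nabla_{W_1}f_W(x)=x\gamma_W(x)^\top$. We require:

- **(D1)** Polynomials of degree at most $p$ whose degree-$p$ part vanishes at $u$ interpolate arbitrary values on $\xi_1,\dots,\xi_N$.
- **(D2)** No block of $\nabla_Wf_{W^\circ}(u)$ vanishes.
- **(D3)** The degree-$(p-1)$ Taylor polynomials at $u$ of the coordinates of $\gamma_{W^\circ}$ span all polynomials of degree at most $p-1$.

For $0<\delta\le1$, a target is *admissible* if $\|g-f_{W^\circ}\|_{C^p}\le\delta$ on the unit ball around $u$. In the quadratic model, the only admissible target is $f_{W^\circ}$.

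**Proposition 2.1.** *Let the $\xi_t$ be independent and have densities. The requirement of the quadratic model holds almost surely if $N\ge dr$. In the deep model, (D1) holds almost surely, and (D2) and (D3) hold for almost every $W^\circ$.*

Appendix A.1 contains the proof. In particular, both models allow Gaussian fluctuations with any positive definite covariance, including the geometric spectrum of [3].

### 2.2 Training Objective and Algorithms

Define the residuals, loss, and gradient by
$$\Delta_t=f_W(x_t)-y_t,\qquad s(W)=(\widehat{\mathbb E}\Delta^2)^{1/2},\qquad \mathcal L=\tfrac12s^2,\qquad G=\nabla\mathcal L.$$
A subscript $k$ denotes evaluation at $W_k$. Fix $\beta\in[0,1)$. By *Muon* we mean any iteration
$$W_{k+1}=W_k-\alpha_kP_k,\qquad M_k=\sum_{i\le k}\theta_{k,i}G_i,\qquad \sum_{i\le k}\theta_{k,i}=1,\qquad 0\le\theta_{k,i}\le\beta^{k-i},$$
whose block-diagonal direction satisfies
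$$\|P_k\|\le1,\qquad \langle P_k,M_k\rangle\ge(1-\varepsilon^2)\|M_k\|_*. \tag{2.1}$$

The polar factor is invariant under positive scaling, so this covers no momentum, heavy-ball momentum, and Nesterov momentum. Condition (2.1) holds for the exact polar factor. It also holds after $O(\log\mu)$ cubic Newton–Schulz iterations. GD and SignGD use the directions $G_k$ and $\operatorname{sign}(G_k)$.

### 2.3 Curvature

Let $J^\circ=\nabla_Wf_{W^\circ}(u)$ and $\lambda=\|J^\circ\|_{\mathrm F}^2$. In both models, for $\|W-W^\circ\|\le\delta$,
$$\nabla^2\mathcal L(W)=\widehat{\mathbb E}\bigl[\nabla f\otimes\nabla f+\Delta\,\nabla^2f\bigr]=J^\circ\otimes J^\circ+O(\varepsilon+\delta). \tag{2.2}$$
Thus $J^\circ$ is the stiff direction, and the stability threshold of GD is about $2/\lambda$.

The softer directions are graded by degree. Let $\operatorname{dist}_j(W)$ be the root-mean-square distance from $(\Delta_t)_t$ to the values of polynomials of degree at most $j$ in $\xi_t$. Put $\operatorname{dist}_{-1}=s$. Taylor's theorem in $x$, applied to $f_{W^\circ}-g$ and $f_W-f_{W'}$, gives
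$$\operatorname{dist}_j(W^\circ)\le C\delta\varepsilon^{j+1},\qquad |\operatorname{dist}_j(W)-\operatorname{dist}_j(W')|\le C\varepsilon^{j+1}\|W-W'\| \tag{2.3}$$
for $-1\le j<p$ and bounded $W,W'$. The degree-$p$ component of the residual therefore has curvature $O(\varepsilon^{2p})$.

## 3 A WARM-UP: MUON ACROSS A FIXED RANK-ONE SPIKE

For a partial isometry $Q$ and $0<w\le1$, define
$$A_w=I-(1-\sqrt w)QQ^\top,\qquad B_w=I-(1-\sqrt w)Q^\top Q,\qquad \|G\|_{(w)}=\|A_wGB_w\|_*.$$
This norm shrinks the column and row spaces of $Q$ by $\sqrt w$. It gives full weight to the *normal block* $(I-QQ^\top)G(I-Q^\top Q)$. It is nondecreasing in $w$, and
$$w\|G\|_*\le\|G\|_{(w)}\le\|G\|_*,\qquad \langle G,D\rangle\le\|G\|_{(w)}\,\|A_w^{-1}DB_w^{-1}\|. \tag{3.1}$$

**Proposition 3.1.** *Every matrix $G$ satisfies*
$$\|G\|_*-(1-w)|\langle G,Q\rangle|\ \ge\ \|G\|_{(w)}.$$

The short proof is in Appendix A.2. To see how it is used, let $Q$ have rank one and consider
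$$\mathcal L(W)=\tfrac12\langle Q,W\rangle^2+h(W),$$
where $h$ is constant along $Q$ and $|\nabla^2h[P,P]|\le\varepsilon^2\|P\|^2$. Discount the stiff term by setting $\Phi=\frac w2\langle Q,W\rangle^2+h$. Then $\nabla\Phi=G-(1-w)\langle G,Q\rangle Q$, and Proposition 3.1 gives
$$\Phi\bigl(W-\alpha\operatorname{polar}(G)\bigr)\le\Phi(W)-\alpha\|G\|_{(w)}+\tfrac12(w+\varepsilon^2)\alpha^2.$$
For $w=\varepsilon^2$, the step computed from $\mathcal L$ is thus a descent direction for a function whose curvature is smaller by a factor of order $\mu^2$.

The Frobenius norm has no such property, since $\|G\|_{\mathrm F}-|\langle G,Q\rangle|$ is only quadratic in the normal block when the spike dominates. The entrywise sign does not respond to that block at all when a dense spike dominates.

The gain is useful because the slowest part of the residual is visible in the normal block. From now on,
$$J(W)=\nabla_Wf_W(\bar x),\qquad Q(W)=\operatorname{polar}(J(W)),$$
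and $\|G(W)\|_{(w)}$ is defined using $Q(W)$.

**Proposition 3.2.** *In either model there are $\varrho>0$ and $\Lambda\ge2$, independent of $\delta$, such that Assumption 2.1 holds on $\mathcal K=\{\|W-W^\circ\|\le\varrho\}$. For large $\mu$, every admissible target, $W\in\mathcal K$, and $\varepsilon^2\le w\le1$,*
$$\begin{aligned}
\|G\|_*&\ge s/\Lambda &&\text{if }\operatorname{dist}_0\le s/\Lambda,\\
\|G\|_{(w)}&\ge\sqrt w\,\varepsilon^js/\Lambda &&\text{if }1\le j<p\text{ and }\operatorname{dist}_j\le s/\Lambda,\\
\|G\|_{(\varepsilon^2)}&\ge\varepsilon^ps/\Lambda &&\text{always}.
\end{aligned}$$

Appendix A.3 proves this. The last line loses no factor $\sqrt w$, which is the source of the speedup.

## 4 MAIN RESULTS

In a nonlinear network the spike rotates, couples to the other directions, and is only approximately of low rank. We first show that the warm-up survives these effects and momentum.

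### 4.1 A Descent Inequality for General Networks

**Theorem 4.1.** *Suppose Assumption 2.1 holds. There are $C_0\ge1$ and $\mu_0$, depending only on $f$, $u$, $\mathcal K$, $Y$, $\beta$, and $\max_t\|\xi_t\|$, with the following property. Let $\mu\ge\mu_0$, and run Muon with $0<\alpha_k\le\varepsilon^2$ and $\alpha_k\le(1+\varepsilon)\alpha_{k+1}$. If $W_0,\dots,W_{k_1}\in\mathcal K$, then for all $k_0\le k_1$ and $\varepsilon^2\le w\le1$,*
$$w\,\mathcal L(W_{k_1})+\sum_{k=k_0}^{k_1-1}\alpha_k\|G_k\|_{(w)}\ \le\ C_0\Bigl(\mathcal L(W_{k_0})+w\sum_{k=k_0}^{k_1-1}\alpha_k^2\Bigr). \tag{4.1}$$

The proof is in Appendix A.4. The theorem assumes neither a distribution for the sample nor proximity to a minimizer. With a constant step $\alpha$, the long-run average of the normal block of the gradient is $O(\alpha/\mu^2)$, while the usual bound is $O(\alpha)$.

### 4.2 Sustained Muon–GD Advantage

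The schedule is constant at first and then decays exponentially:
$$\alpha_k=\frac{\delta}{n\log\mu}\Bigl(1-\frac1{C_1n}\Bigr)^{\max\{k-T_0,0\}},\qquad n=\mu^{2p-2},\qquad T_0=\lceil C_2\,n\log\mu\rceil. \tag{4.2}$$
As in [3], exact line search selects the first positive strict local minimizer along the search direction.

**Theorem 4.2.** *In either model there are $C_1,C_2,\delta_0>0$ such that the following holds for each $\delta\le\delta_0$ and all sufficiently large $\mu$. The constants $c,C$ may depend on $\delta$.*

*(a) For every admissible target and every $W_0$ with $\|W_0-W^\circ\|\le\delta$, Muon with the schedule (4.2) satisfies*
$$\mathcal L(W_k^{\mathrm M})\le\exp\Bigl(-\frac{k}{C_1\mu^{2p-2}}\Bigr)\qquad\text{for all }k\ge2T_0.$$

*(b) There are an admissible target and a ball of radius $c$ inside $\{\|W-W^\circ\|\le\delta\}$ such that*
$$\mathcal L(W_k^{\mathrm G})\ge c\,\mu^{-2p}\exp\Bigl(-\frac{Ck}{\mu^{2p}}\Bigr)\qquad\text{for all }k\ge0.$$
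*This holds for GD with arbitrary steps in $[0,1.9/\lambda]$ from every point of the ball, and for GD with exact line search from some point of the ball.*

*Consequently, from any common initialization as in (b),*
$$\mathcal L(W_k^{\mathrm M})\le\exp\bigl(-ck/\mu^{2p-2}\bigr)\,\mathcal L(W_k^{\mathrm G})\qquad\text{for all }k\ge C\mu^{2p-2}\log\mu.$$

Appendices A.5 and A.6 prove the two parts. The radius $\delta_0$ is independent of $\mu$, so the Jacobian may change by far more than the scale $\mu^{-p}$ of its smallest singular values.

**Remark 4.3.** Part (a) also covers arbitrary smooth targets from random initialization. In the deep model, draw $W_0=W^\circ$ from any density. Train the centered network $a(f_W-f_{W^\circ})$ on any $g_0\in C^p$, with a fixed multiplier $a\ge\|g_0\|_{C^p}/\delta$. The residual is $a$ times that of the admissible target $f_{W^\circ}+g_0/a$, so the Muon iterates are the same. Neither $a$ nor the width grows with $\mu$.

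### 4.3 Extension to SignGD and Sharpness

**Theorem 4.4.** *For each sufficiently small $\delta$ there is $c>0$ such that the following holds for large $\mu$ and every nonincreasing positive schedule with $\alpha_0\le c$.*

*(a) In either model, suppose no trainable entry of $J^\circ$ is zero. For some admissible target and some $W_0$ within $\delta$ of $W^\circ$, SignGD has $\mathcal L(W_k)\ge c\mu^{-2p}$ for all $k\le c\mu^{2p}$.*

*(b) In the quadratic model, suppose $u$ is a left singular vector of $W^\circ$. Suppose the sample $\{\xi_t\}$ is invariant under coordinate sign changes in an orthonormal basis containing the left singular vectors. For some $W_0$ within $\delta$ of $W^\circ$, exact-polar Muon without momentum has $\mathcal L(W_k)\ge c\mu^{-4}$ for all $k\le c\mu^2$.*

Appendix A.7 contains the proof. The schedule (4.2) belongs to the class considered here. Part (b) applies to a symmetrized sample from the aligned model of [3], where it matches Theorem 4.2(a) up to a logarithm.

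## 5 CONCLUSION

Muon gains a factor $\mu^2$ from a large input mean because the stiff direction is nearly rank one in each layer. The gain holds along entire nonlinear trajectories, at any depth, and with momentum.

The results concern full-batch training with a scalar output and squared loss. They identify exponents in $\mu$, and the constants may depend badly on the dimension and the covariance. Linear convergence is proved in a basin of fixed size, or with the output scaling of Remark 4.3. The lower bounds cover the stated step-size rules and do not exclude tuned acceleration or explicit preconditioning. We have not proved that Muon's exponent is sharp for $p>2$.

## APPENDIX A: PROOFS

Throughout, $\varepsilon$ is sufficiently small.

### A.1 Proof of Proposition 2.1

Consider a finite-dimensional space of polynomials. If a nonzero element vanishes at the first $t$ sample points, it almost surely does not vanish at the next one. The evaluation map therefore almost surely has maximal rank. The sample conditions follow, because $\dim\mathcal V\le d+1+(d-1)(r-1)\le dr$ and the space in (D1) has dimension $N_p-1\ge N$.

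Condition (D3), and condition (D2) for each block, fail only on the zero set of an analytic function of $W$. It suffices to show that each holds somewhere.

For (D2), keep only the weights on one path from a nonzero coordinate of $u$ to the output. The result is a composition of nonconstant analytic functions and depends on every weight on the path.

For (D3), choose the later layers so that $f_W(x)=\psi(\sum_i\phi(\omega_i^\top x))$, where the $\omega_i$ are the columns of $W_1$ and $\psi$ is the $(L-2)$-fold composition of $\phi$. Then $\gamma_W(x)_i=\psi'(\cdot)\,\phi'(\omega_i^\top x)$. For almost every $W_1$, the common factor $\psi'$ is nonzero at $x=u$, so multiplication by it is invertible on Taylor polynomials. By analyticity and the width assumption, it remains to show that the Taylor polynomials of $\phi'(\omega^\top x)$, over all $\omega\in\mathbb R^d$, span.

If they do not, an annihilating functional gives homogeneous polynomials $\chi_j$ of degree $j$, not all zero, with
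$$\sum_{j<p}\chi_j(\omega)\,\phi^{(j+1)}(\omega^\top u)=0\qquad\text{for all }\omega.$$
Take the part of degree $q\ge p$ in $\omega$. For each of the infinitely many $q$ with $\phi^{(q+1)}(0)\ne0$, and for $\omega^\top u\neq0$, we get
$$\sum_{j<p}\chi_j(\omega)(\omega^\top u)^{-j}\,q(q-1)\cdots(q-j+1)=0.$$
This polynomial in $q$ has infinitely many roots. Hence every $\chi_j$ vanishes, a contradiction. □

### A.2 Proof of Proposition 3.1

Take a singular value decomposition $G=\sum_i\sigma_ia_ib_i^\top$. Since $Q=QQ^\top Q$, we have $|a_i^\top Qb_i|\le\|Q^\top a_i\|\,\|Qb_i\|$. Hence
$$\begin{aligned}
\|A_wa_i\|\,\|B_wb_i\|&\le\tfrac12\bigl(\|A_wa_i\|^2+\|B_wb_i\|^2\bigr)\\
&=1-\tfrac{1-w}2\bigl(\|Q^\top a_i\|^2+\|Qb_i\|^2\bigr)\le1-(1-w)|a_i^\top Qb_i|.
\end{aligned}$$
Multiply by $\sigma_i$, sum over $i$, and apply the triangle inequality on both sides. □

### A.3 Proof of Proposition 3.2

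Each gradient block is a nonzero outer product near $(W^\circ,u)$, and admissible targets are uniformly bounded and Lipschitz. Assumption 2.1 therefore holds for small $\varrho$.

Set $\sigma_0=1$, $\sigma_j=\sqrt w\,\varepsilon^j$ for $1\le j<p$, and $\sigma_p=\varepsilon^p$. Take $w=1$ when $j=0$ and $w=\varepsilon^2$ when $j=p$. By (3.1), it suffices to find a direction $D_j$ with
$$\langle G,D_j\rangle\ge s^2/2,\qquad \|A_w^{-1}D_jB_w^{-1}\|\le Cs/\sigma_j. \tag{A.1}$$

**Quadratic model.** Rotate the inputs so that $\bar x$ is a positive multiple of $e_1$. Then $x_t=(x_{t1},\varepsilon\zeta_t)$, where $x_{t1}=1+O(\varepsilon)$ and $\zeta_t$ is the projection of $\xi_t-\widehat{\mathbb E}\xi$ onto $\bar x^\perp$.

The claims are invariant under separate right rotations of $W$ and $W^\circ$, so we may write
$$W=\begin{pmatrix}a&0\\ b&Z\end{pmatrix},\qquad W^\circ=\begin{pmatrix}a_\circ&0\\ b_\circ&Z_\circ\end{pmatrix},\qquad D=W-W^\circ=\begin{pmatrix}D_a&0\\ D_b&D_Z\end{pmatrix},$$
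with $a,a_\circ\ge c$ and $Z^\top Z_\circ$ symmetric. To obtain this form, first rotate both matrices to put $W^\circ$ in it. Then align the first row of $W$ by a rotation of size $O(\varrho)$, and rotate its other columns to minimize $\|D_Z\|_{\mathrm F}$. In particular, $\|D\|=O(\varrho)$ and $Q=e_1e_1^\top$. Put
$$\nu_1=\varepsilon^2\|D_Z\|,\qquad \nu_0=\nu_1+\varepsilon\|D_b\|,\qquad \nu=\nu_{-1}=\nu_0+|D_a|.$$

We have $\Delta_t=2x_t^\top DW^{\circ\top}x_t+\|D^\top x_t\|^2$ and $\|D^\top x_t\|^2\le C\varrho\nu$. Therefore
$$\Delta_t=2a_\circ D_a+2a_\circ\varepsilon D_b^\top\zeta_t+2\varepsilon^2\zeta_t^\top D_ZZ_\circ^\top\zeta_t+O\bigl((\varepsilon+\varrho)\nu\bigr).$$
The quadratic coefficient controls $D_Z$, because $Z_\circ$ has full column rank and $Z_\circ^\top D_Z$ is symmetric:
$$\|D_ZZ_\circ^\top+Z_\circ D_Z^\top\|_{\mathrm F}^2=2\|D_ZZ_\circ^\top\|_{\mathrm F}^2+2\|Z_\circ^\top D_Z\|_{\mathrm F}^2\ge c\|D_Z\|^2.$$

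By the sample condition, the empirical norm and the coefficient norm are equivalent on the translation-invariant space $\mathcal V$. By continuity, this remains true uniformly when $u$ is replaced by $\bar x$ in the definition of $\mathcal V$. The polynomial above belongs to that space. Hence $c\nu_j\le\operatorname{dist}_j+C(\varepsilon+\varrho)\nu$ for $j=-1,0,1$. For small $\varrho$, it follows that
$$c\nu\le s\le C\nu,\qquad \nu_j\le C\bigl(\operatorname{dist}_j+(\varepsilon+\varrho)s\bigr). \tag{A.2}$$

Take $D_2=D$. Since $\langle\nabla f_W(x_t),D\rangle=\Delta_t+\|D^\top x_t\|^2$, we have $\langle G,D\rangle\ge3s^2/4$.

Let $D_1$ keep only the first column of $D$, and let $D_0$ keep only $D_a$. Then $|\langle\nabla f_W(x_t),D-D_j\rangle|\le C\nu_j$. If $\operatorname{dist}_j\le s/\Lambda$ with $\Lambda$ large and $\varrho$ small, (A.2) gives the first inequality in (A.1). The second follows from $\nu\le Cs$ and $\sqrt w\ge\varepsilon$, because $D_a,D_b,D_Z$ receive the weights $w^{-1},w^{-1/2},1$.

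**Deep model.** Take $u=e_1$ and put $\eta_t=\xi_t-\widehat{\mathbb E}\xi$. Consider the map from $b$ to the degree-$(p-1)$ Taylor polynomial of $\eta\mapsto b^\top\gamma_W(\bar x+\eta)$. By (D3), it has a uniformly bounded right inverse $\pi\mapsto b(\pi)$ when $\varrho$ is small. If $\pi$ is homogeneous of degree $i<p$, then
$$b(\pi)^\top\gamma_W(x_t)=\varepsilon^i\bigl(\pi(\eta_t)+O(\varepsilon\|\pi\|)\bigr),$$
where $\|\pi\|$ is the coefficient norm. Moreover, $b(\pi)\perp\gamma_W(\bar x)$ if $i\ge1$. For $2\le l\le d$, the vector $a_l=e_l-(\bar x_l/\bar x_1)e_1$ is orthogonal to $\bar x$ and satisfies $a_l^\top x_t=\varepsilon(\eta_{tl}+O(\varepsilon))$.

The space in (D1) is translation invariant. Each of its elements has the form
$$\pi=\sum_{i<p}\pi_i+\sum_{l\ge2}\eta_l\,\tilde\pi_l,$$
with $\pi_i$ homogeneous of degree $i$ and $\tilde\pi_l$ homogeneous of degree $p-1$, all depending linearly on $\pi$. Define a direction supported on the first layer by
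$$D(\pi)=\sum_{i<p}\varepsilon^{-i}\,u\,b(\pi_i)^\top+\varepsilon^{-p}\sum_{l\ge2}a_l\,b(\tilde\pi_l)^\top.$$
Then $\langle\nabla f_W(x_t),D(\pi)\rangle=\pi(\eta_t)+O(\varepsilon\|\pi\|)$.

Under $D\mapsto A_w^{-1}DB_w^{-1}$, the term $i=0$ grows by at most $w^{-1}$, and the terms $i\ge1$ grow by at most $w^{-1/2}$. The last sum is unchanged, because both of its factors are orthogonal to those of the spike. Hence $\|A_w^{-1}D(\pi)B_w^{-1}\|\le C\|\pi\|/\sigma_j$ whenever $\deg\pi\le j$.

For $j<p$, let $\pi$ be the minimum-norm least-squares fit to $\Delta$ of degree at most $j$. For $j=p$, let it be the minimum-norm interpolant from (D1). In each case $\|\pi\|\le Cs$ and $\widehat{\mathbb E}[\Delta\pi]\ge(1-\Lambda^{-2})s^2\ge3s^2/4$. Thus $D_j=D(\pi)$ satisfies (A.1). □

### A.4 Proof of Theorem 4.1

Enlarge $\mathcal K$ slightly, so that it contains the segments between consecutive iterates. The constant-rank assumption makes $Q$ smooth in $W$, with derivatives bounded uniformly in $\varepsilon$. Write $\mathcal O(\varepsilon^2)$ for a function of $W$ that is $O(\varepsilon^2)$ together with its derivatives of every fixed order.

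**The potential.** Let $m=\widehat{\mathbb E}\Delta$ and $V=\frac12\widehat{\mathbb E}(\Delta-m)^2$, so that $\mathcal L=m^2/2+V$. The centered residual $\Delta-m$ and its derivatives in $W$ are $O(\varepsilon)$ in root mean square. Also, the linear term vanishes when $\widehat{\mathbb E}f_W(x)$ is expanded around $\bar x$. Therefore
$$V=\mathcal O(\varepsilon^2),\qquad \|\nabla V\|_*\le C\varepsilon\sqrt V,\qquad \nabla m=J+\mathcal O(\varepsilon^2),\qquad G=mJ+\mathcal O(\varepsilon^2). \tag{A.3}$$
Put
$$q=\langle\nabla m,Q\rangle=\|J\|_*+\mathcal O(\varepsilon^2)\ge c,\qquad h=\frac{\langle\nabla V,Q\rangle}{q},\qquad a=m+h=\frac{\langle G,Q\rangle}{q}.$$
Then $h=\mathcal O(\varepsilon^2)$, $|h|\le C\varepsilon\sqrt V$, and $a^2\le C\mathcal L$. Define
$$\Phi=\mathcal L-\frac{1-w}2\,a^2=V-ah+\frac{h^2}2+\frac w2\,a^2.$$

Assume first that $w\ge K\varepsilon^2$ for a large constant $K$. The constants $C$ below do not depend on $K$. The second expression for $\Phi$ gives $\|\nabla^2\Phi\|\le Cw$. Moreover,
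$$\mathcal L-a^2/2\ge V-C\varepsilon|a|\sqrt V\ge-C\varepsilon^2\mathcal L.$$
Since $\Phi=w\mathcal L+(1-w)(\mathcal L-a^2/2)$, we obtain
$$w\mathcal L/2\le\Phi\le\mathcal L. \tag{A.4}$$

Define the linear map $\mathcal TX=X-(1-w)\langle X,Q\rangle J/\|J\|_*$. Since $\nabla a/q=J/\|J\|_*+O(\varepsilon^2)$,
$$\|\nabla\Phi-\mathcal TG\|_*\le C\varepsilon^2\|G\|_*. \tag{A.5}$$
Note also that $\mathcal TJ=wJ$ and $\|J\|_{(w)}=w\|J\|_*$.

**Momentum.** Fix $k$, and evaluate $\mathcal T$ and $\|\cdot\|_{(w)}$ at $W_k$. For $i\le k$, let
$$\ell_i=\sum_{j=i}^{k-1}\alpha_j\le(k-i)(1+\varepsilon)^{k-i}\alpha_k.$$
The bound on $\theta_{k,i}$ gives $\sum_i\theta_{k,i}\ell_i\le C\alpha_k$ and $\sum_i\theta_{k,i}\ell_i^2\le C\alpha_k^2$. By (A.3),
$$G_i-G_k=(m_i-m_k)J_k+m_i(J_i-J_k)+O(\varepsilon^2\ell_i).$$
Here $|m_i-m_k|+\|J_i-J_k\|_*\le C\ell_i$ and $|m_k|\le C(\|G_k\|_*+\varepsilon^2)$. Averaging over $i$ and using $\alpha_k\le\varepsilon^2$ gives
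$$M_k-G_k=zJ_k+E,\qquad |z|\le C\alpha_k,\qquad \|E\|_*\le C\varepsilon^2(\|G_k\|_*+\alpha_k).$$
The leading term lies along $J_k$, which both $\mathcal T$ and $\|\cdot\|_{(w)}$ discount by $w$. Consequently,
$$\|\mathcal T(M_k-G_k)\|_*+\|M_k-G_k\|_{(w)}+\varepsilon^2\|M_k\|_*\le C\varepsilon^2\|G_k\|_*+Cw\alpha_k. \tag{A.6}$$

**Descent.** By (2.1), the bound $|\langle P_k,J_k\rangle|\le\|J_k\|_*$, and Proposition 3.1,
$$\langle P_k,\mathcal TM_k\rangle\ge(1-\varepsilon^2)\|M_k\|_*-(1-w)|\langle M_k,Q_k\rangle|\ge\|M_k\|_{(w)}-\varepsilon^2\|M_k\|_*.$$
Combine this with (A.5) and (A.6). By (3.1), $\varepsilon^2\|G_k\|_*\le\|G_k\|_{(w)}/K$, so for large $K$,
$$\langle P_k,\nabla\Phi(W_k)\rangle\ge\tfrac12\|G_k\|_{(w)}-Cw\alpha_k.$$
Taylor's theorem now gives
$$\Phi(W_{k+1})\le\Phi(W_k)-\tfrac12\alpha_k\|G_k\|_{(w)}+Cw\alpha_k^2.$$
Summing and applying (A.4) proves (4.1) for $w\ge K\varepsilon^2$. For $\varepsilon^2\le w<K\varepsilon^2$, use the result at $K\varepsilon^2$ and the monotonicity of $\|\cdot\|_{(w)}$, and multiply $C_0$ by $K$. □

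### A.5 Proof of Theorem 4.2(a)

Let $\ell=\log\mu$, $\alpha=\delta/(n\ell)$, $\Gamma=4C_0\Lambda$, and $C_1=8\Gamma^2$. We may assume $\ell\ge\Gamma$. The constant $C_2$ is chosen below, independently of $\delta$. The steps sum to at most $(C_1+C_2+1)\delta$. For small $\delta_0$, all iterates therefore lie in $\mathcal K$, and Theorem 4.1 and Proposition 3.2 apply.

**Halving the residual.** Let $k_0\le k_1\le T_0$ and $s_{k_0}\le S$. Suppose $\Gamma w\alpha\le\sigma S$, and suppose $s_k>S/2$ and $\|G_k\|_{(w)}\ge\sigma s_k/\Lambda$ for $k_0\le k<k_1$. Write $X=(k_1-k_0)\alpha$ for the *length* of this interval. Then (4.1) gives
$$\frac{X\sigma S}{2\Lambda}\le\frac{C_0S^2}2+\frac{X\sigma S}{4\Lambda},\qquad\text{so}\qquad X\le\frac{\Gamma S}{\sigma}. \tag{A.7}$$

**The constant phase.** We construct stages $0,\dots,p$ and constants $1\le b_0\le\dots\le b_p$, independent of $\delta$ and $C_2$, such that stage $j$ begins at a time $k$ with
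$$k\alpha\le b_j\delta,\qquad s_k\le b_j\delta\varepsilon^j.$$
For $j=0$, take $k=0$ and use (2.3).

For $j<p$, stage $j$ ends at the first time when $s_k\le\delta\varepsilon^{j+1}$ or $\operatorname{dist}_j(W_k)>s_k/\Lambda$. Divide the stage at the first passage times of the levels $S=2^{-i}b_j\delta\varepsilon^j>\delta\varepsilon^{j+1}$, where $i\ge0$. There are at most $2\ell$ levels for large $\mu$. On each piece, apply (A.7) as follows.

- If $j=0$, take $w=\sigma=1$. The condition $\Gamma\alpha\le S$ holds because $\Gamma\alpha\le\delta\varepsilon^2$.
- If $j\ge1$, take $\sqrt w=\min\{1,\varepsilon^jS/(\Gamma\alpha)\}$ and $\sigma=\sqrt w\,\varepsilon^j$. This weight is allowed because $\varepsilon^jS/(\Gamma\alpha)\ge\varepsilon^{2j+3-2p}\ge\varepsilon$.

In both cases the piece has length at most
$$\Gamma S\varepsilon^{-j}+\Gamma^2\alpha\varepsilon^{-2j}\le\Gamma S\varepsilon^{-j}+\Gamma^2\delta/\ell.$$
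The stage thus has length at most $2\Gamma(b_j+\Gamma)\delta$. At its end, $\|W_k-W^\circ\|\le\delta+k\alpha=O(\delta)$. The stopping rule and (2.3) then give $s_k=O(\delta\varepsilon^{j+1})$, which determines $b_{j+1}$.

Call $k$ *good* if $s_k\le\Gamma\varepsilon^{2-p}\alpha_k$. Stage $p$ ends at its first good time. Apply (A.7) with $w=\varepsilon^2$ and $\sigma=\varepsilon^p$ to the dyadic levels above $\Gamma\varepsilon^{2-p}\alpha$. This bounds the length of the stage by $2\Gamma b_p\delta$.

Set $C_2=(2\Gamma+1)b_p+1$. The length bounds apply to any initial part of a stage that lies before $T_0$. Hence every stage finishes before $T_0$, and there is a good time before $T_0$.

**Later times.** If $i$ is not good, then $\alpha_i\|G_i\|_{(\varepsilon^2)}\ge4C_0\varepsilon^2\alpha_i^2$. Let $k_0$ be good, and let $k>k_0$ have no good time strictly between it and $k_0$. Dividing (4.1) by $w=\varepsilon^2$ gives
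$$\mathcal L(W_k)+3C_0\sum_{k_0<i<k}\alpha_i^2\le C_0\Gamma^2n\,\alpha_{k_0}^2. \tag{A.8}$$

By the choice of $C_1$, we have $\alpha_i\ge\alpha_{k_0}/2$ for $0\le i-k_0\le4\Gamma^2n$. Thus (A.8) forces another good time within $2\Gamma^2n$ steps. For any $k>T_0$, apply (A.8) with the last good time before $k$. For large $\mu$, this yields
$$\mathcal L(W_k)\le4C_0\Gamma^2n\,\alpha_k^2\le\exp\Bigl(-\frac{2(k-T_0)}{C_1n}\Bigr),$$
which proves the claim for $k\ge2T_0$. □

### A.6 Proof of Theorem 4.2(b)

We first construct a point where only the slowest component of the residual remains. The constants in the next two lemmas do not depend on $\delta$ or $\kappa$.

**Lemma A.1.** *For $0<\kappa\le c\delta$, there are an admissible target and a point $W^\sharp$ with*
$$\|W^\sharp-W^\circ\|\le C\kappa,\qquad s(W^\sharp)\le C\kappa\varepsilon^p,\qquad \|G(W^\sharp)\|_*\le C\varepsilon^{2p},$$
*such that $s(W)\ge c\kappa\varepsilon^p$ whenever $\|W-W^\sharp\|\le c\kappa$.*

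*Proof.* In the quadratic model, use the coordinates of Appendix A.3. Set $Z=(1+\kappa)Z_\circ$, and minimize $\mathcal L$ over $(a,b)$ within distance $\kappa$ of $(a_\circ,b_\circ)$. Comparison with $(a_\circ,b_\circ)$ and (A.2) give $\nu\le C\kappa\varepsilon^2$, so the minimizer $W^\sharp$ is interior.

The first column of $G$ therefore vanishes. In particular, $\widehat{\mathbb E}[\Delta\zeta(ax_1+\varepsilon b^\top\zeta)]=0$, where $x_1$ denotes the first input coordinate. Hence $\widehat{\mathbb E}[\Delta x_1\zeta]=O(\varepsilon s)$. The other columns of $G$ are $2\varepsilon\,\widehat{\mathbb E}[\Delta x\zeta^\top]Z=O(\varepsilon^2s)$, as required.

Finally, $ZZ^\top$ is a Schur complement of $WW^\top$ and is thus Lipschitz in $W$. Within distance $c\kappa$ of $W^\sharp$, we have $\|ZZ^\top-Z_\circ Z_\circ^\top\|\ge c\kappa$. Then (A.2) gives $s\ge c\kappa\varepsilon^2$.

In the deep model, (D1) and $N>N_{p-1}$ give a polynomial $\pi$ of degree $p$ with $\widehat{\mathbb E}\pi(\xi)^2=1$ that is empirically orthogonal to all lower degrees. Take
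$$W^\sharp=W^\circ,\qquad g(x)=f_{W^\circ}(x)-\kappa\varepsilon^p\pi\bigl((x-u)/\varepsilon\bigr).$$
The subtracted polynomial has coefficients $O(\kappa)$, so $g$ is admissible. At $W^\sharp$, we have $\Delta_t=\kappa\varepsilon^p\pi(\xi_t)$. Expanding $\nabla f$ in $x$ and using orthogonality gives $G=O(\varepsilon^{2p})$. Since $\operatorname{dist}_{p-1}(W^\sharp)=\kappa\varepsilon^p$, the last claim follows from (2.3). □

Write $l_i=\|W_{i+1}-W_i\|_{\mathrm F}$.

**Lemma A.2.** *Let $\kappa$ be small, and let $\|W_0-W^\sharp\|\le\vartheta$, where $\vartheta$ is a sufficiently small fixed multiple of $\kappa$. Suppose that, for all $i<k$,*
$$\mathcal L_i-\mathcal L_{i+1}\ge c\|G_i\|_{\mathrm F}\,l_i,\qquad l_i\le C\|G_i\|_{\mathrm F}. \tag{A.9}$$
*Then $\sum_{i<k}l_i\le C\kappa$ and $s_k\ge c\kappa\varepsilon^p(1-C\varepsilon^{2p})^k$.*

*Proof.* By induction on $k$, the earlier iterates lie in $\mathcal K$. Since $\mathcal L_i-\mathcal L_{i+1}\le s_i(s_i-s_{i+1})$, Proposition 3.2 gives
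$$l_i\le C\varepsilon^{-j}(s_i-s_{i+1})\qquad\text{if }j=p,\ \text{ or if }j<p\text{ and }\operatorname{dist}_j(W_i)\le s_i/\Lambda. \tag{A.10}$$

For $j=0,\dots,p-1$ in turn, let stage $j$ last while $\operatorname{dist}_j\le s/\Lambda$. Suppose it begins within $O(\vartheta)$ of $W^\sharp$ with $s=O(\vartheta\varepsilon^j)$, as stage $0$ does. By (A.10), it travels a distance $O(\vartheta)$. If it ends, (2.3) gives
$$s<\Lambda\operatorname{dist}_j=O(\kappa\varepsilon^p+\vartheta\varepsilon^{j+1}),$$
which is the hypothesis for the next stage when $j+1<p$. During these stages, Lemma A.1 gives $s\ge c\kappa\varepsilon^p$. After them, $s=O(\kappa\varepsilon^p)$, so (A.10) with $j=p$ bounds the remaining travel by $C\kappa$.

For the later times, put $\Psi=\operatorname{dist}_{p-1}-s/(2\Lambda)\le s$. When stage $p-1$ ends, $\Psi\ge s/(2\Lambda)\ge c\kappa\varepsilon^p$. By (2.3),
$$\Psi_{i+1}-\Psi_i\ge\frac{s_i-s_{i+1}}{2\Lambda}-C\varepsilon^pl_i.$$
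If $\operatorname{dist}_{p-1}(W_i)\le s_i/\Lambda$, the right side is nonnegative by (A.10) with $j=p-1$.

Otherwise, $s_i\le2\Lambda\Psi_i$. By (A.9), $l_i^2\le Cs_i(s_i-s_{i+1})$. Young's inequality then bounds the right side below by $-C\varepsilon^{2p}s_i\ge-C\varepsilon^{2p}\Psi_i$. In both cases $\Psi_{i+1}\ge(1-C\varepsilon^{2p})\Psi_i>0$. □

*Proof of Theorem 4.2(b).* Take $\kappa$ to be a small multiple of $\delta$. We verify (A.9) by induction on the step. If it holds before step $k$, Lemma A.2 places $W_k$ within $\delta/2$ of $W^\circ$, and $\|G_k\|_{\mathrm F}\le Cs_0\le C\kappa$.

For a step size at most $1.9/\lambda$, the next segment stays in the $\delta$-ball. There the Hessian is at most $1.01\lambda$ by (2.2), so the descent lemma gives (A.9).

For line search, let $\widehat J=J^\circ/\sqrt\lambda$. By (2.2),
$$G(W^\sharp+z\widehat J)=O(\varepsilon^{2p})+z\bigl(\lambda\widehat J+O(\varepsilon+\delta)\bigr).$$
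For $|z|\le C\varepsilon^{2p}$, this gradient is nonzero by Lemma A.1 and Proposition 3.2. With $C$ large, its cosine with $\widehat J$ passes from nearly $-1$ to nearly $1$ on this interval. Choose $W_0$ where the cosine is $1/\sqrt2$.

Put $U_k=G_k/\|G_k\|_{\mathrm F}$ and $H_k=\nabla^2\mathcal L(W_k)$. Let $v_k$ be the norm of the component of $H_kU_k$ orthogonal to $U_k$. Equation (2.2) gives $v_0\ge0.4\lambda$.

Suppose $v_k\ge\lambda/4$. Then (2.2) gives $|\langle U_k,\widehat J\rangle|\ge1/5$, so the curvature along $U_k$ lies in $[\lambda/30,2\lambda]$ throughout the $\delta$-ball. The line-search step therefore exists and satisfies (A.9). The new gradient is nonzero, by Lemma A.2 and Proposition 3.2, and is orthogonal to $U_k$. Moreover,
$$G_{k+1}=G_k-l_kH_kU_k+O(l_k^2).$$
Project this identity onto $U_k^\perp$, and separately pair it with $U_{k+1}$. Using the symmetry of the Hessian, we get
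$$v_k-Cl_k\le\frac{\|G_{k+1}\|_{\mathrm F}}{l_k}\le|\langle H_{k+1}U_{k+1},U_k\rangle|+Cl_k\le v_{k+1}+Cl_k.$$
Hence $v_{k+1}\ge v_0-C\sum_{i\le k}l_i\ge v_0-C\kappa\ge\lambda/4$, which closes the induction.

In both cases Lemma A.2 now applies for every $k$ and gives the lower bound. The final assertion of the theorem follows by dividing the bound in (a) by the bound in (b). □

### A.7 Proof of Theorem 4.4

**Lemma A.3.** *Let $W_{k+1}=W_k-\alpha_k\mathcal D(W_k)$ with $\|\mathcal D\|\le C$. Suppose that*
$$\mathcal D(W'+zS)=\operatorname{sign}(z)S\qquad\text{for }\tau\le|z|\le c_0,$$
*where $\tau/c_0$ is small. For every nonincreasing schedule with $\alpha_0\le c_0$, there is a starting point on the segment $\{W'+zS:|z|\le c_0\}$ whose first $\lfloor c\,c_0/\tau\rfloor$ iterates each lie on this segment or within $c_0$ of $W'$.*

*Proof.* Put $T=\lfloor c\,c_0/\tau\rfloor$. Let $K$ be the first index below $T$ with $\alpha_K<2\tau$, or $K=T$ if there is none. Define $a_K=\tau$ and $a_k=\alpha_k-a_{k+1}$ for $k<K$. Backward induction and monotonicity give $\tau\le a_k\le\alpha_k-\tau$ for $k<K$.

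The trajectory from $W'+a_0S$ is therefore $W_k=W'+(-1)^ka_kS$ for $k\le K$. For $K\le k\le T$, it stays within $C\tau(1+2T)\le c_0$ of $W'$. □

*Proof of (a).* Take $W'=W^\sharp$ from Lemma A.1, with $\kappa$ a small multiple of $\delta$, and take $S=\operatorname{sign}(J^\circ)$. Choose $c_0$ so small that $s\ge c\kappa\varepsilon^p$ on both the segment and the ball in Lemma A.3. By (2.2),
$$G(W^\sharp+zS)=O(\varepsilon^{2p})+z\bigl(\langle J^\circ,S\rangle J^\circ+O(\varepsilon+\delta)\bigr).$$
The trainable entries of $J^\circ$ are nonzero. For small $\delta$, the entrywise sign of this gradient is thus $\operatorname{sign}(z)S$ when $C\varepsilon^{2p}\le|z|\le c_0$. Apply Lemma A.3 with $\tau=C\varepsilon^{2p}$. □

*Proof of (b).* In the singular bases, $u=e_1$ and $W^\circ$ is the $d\times r$ diagonal matrix with positive entries $\sigma_1,\dots,\sigma_r$. For diagonal $W$, the residual is invariant under sign changes of input coordinates $2,\dots,d$. By the symmetry of the sample, $G=2\,\widehat{\mathbb E}[\Delta xx^\top]W$ is diagonal, with entries $2W_{jj}\widehat{\mathbb E}[\Delta(e_j^\top x)^2]$.

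Take
$$W'=\operatorname{diag}\bigl(\sigma_1,(1+\kappa)\sigma_2,\dots,(1+\kappa)\sigma_r\bigr),\qquad S=\operatorname{diag}(1,\dots,1),$$
with $\kappa$ a small multiple of $\delta$. For small $c_0$, the Schur-complement argument of Lemma A.1 gives $s\ge c\kappa\varepsilon^2$ within distance $c_0$ of $W'$.

At $W'+zS$, every residual equals $(2\sigma_1z+z^2)x_{t1}^2+O(\varepsilon^2)$. All residuals therefore have the sign of $z$ when $C\varepsilon^2\le|z|\le c_0$. The sample condition gives $\widehat{\mathbb E}(e_j^\top x)^2>0$, so $\operatorname{polar}(G)=\operatorname{sign}(z)S$ on this range. Apply Lemma A.3 with $\tau=C\varepsilon^2$. □
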